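# Data Augmentations Without Drift Provably Separate Content from Style

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory explains self-supervised learning by postulating that an observation consists of *content*, which augmentation preserves, and *style*, which it changes. It does not say which data and augmentations admit such a partition. We answer this question for an arbitrary distribution of pairs of views. We define its *drift* $\Delta_\gamma$ by comparing the alignment loss for one augmented view with that for two. We prove that the total variation distance to the nearest exact content-style model, with style mixing at rate $\gamma\le1/2$, lies between $\Delta_\gamma/8$ and $C\Delta_\gamma/\sqrt\gamma$. The constant $C$ is universal, the rate is the same on both sides, and both bounds are optimal up to constants. Content may be continuous and of any dimension. Consequently, when drift is small, the well-aligned encoders are approximately the functions of a single latent variable, which is unique up to a bijection and an event of small probability. The proof constructs this variable from the fixed points of an idealised self-distillation.

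## 1 Introduction

Self-supervised learning (SSL) trains an encoder to give similar outputs on different views of an observation [2–4]. Von Kügelgen et al. [1] gave an influential account of what this achieves. Views are rendered from latents $(c,s)$ and $(c,\tilde s)$, so an aligned encoder can depend only on the shared content $c$. Their result allows arbitrary dependence among the latents, but it starts from the assumption that the partition exists.

That assumption is strong. As noted in [1, §6], it is the augmentation which determines what counts as content, and practical augmentations need not obey the model. Nor can one define content as the collection of all nearly invariant features. Each feature may change rarely while the collection changes in almost every pair. We therefore ask: *when do pairs of views have a content-style partition, and can this be decided from alignment losses?*

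We show that one inequality decides it. Let $\tilde x,\tilde x'$ be conditionally independent views of $x$. If content is invariant and style mixes at rate $\gamma$, every encoder satisfies

$$\mathbb E|g(\tilde x)-g(\tilde x')|^2\le(2-\gamma)\,\mathbb E|g(x)-g(\tilde x)|^2. \tag{1}$$

Our main theorem is a sharp, robust converse. If no bounded encoder violates (1) by much, then changing a proportionally small fraction of pairs produces an exact content-style model with the same rate.

**Related work and its relation to ours.** Identifiability from shared latents has been developed for multiple views, modalities and structured augmentations [5–8]. Other work lets all latents change [9] or misspecifies the mixing function [10]. These results postulate a latent model. The spectral theory of SSL [11] avoids one, but assumes a nearly invariant label. Exactly shared information is characterised by Gács and Körner [12]. Their notion is not robust, since it becomes trivial when an arbitrarily small fraction of pairs is drawn independently.

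The closest result is due to Kun [13, Thm. 3]. He characterises, through an inequality for the Markov operator on bounded functions, the sequences of bounded-degree graphs that are asymptotically disjoint unions of expanders. Our theorem has the same form, but holds for every reversible Markov kernel, gives the optimal error, and preserves the gap. Kun's proof removes one component at a time, which is impossible when every content value has probability zero. Results on metastability and spectral partitioning [14–17] likewise concern finitely many clusters, with bounds that depend on their number.

**Structure and contributions.** After fixing notation (§2), we define the model and the drift (§3), state our results (§4), work through examples (§5), and discuss limitations (§6). Our contributions are:

- we determine the distance from any pair distribution to the content-style model, up to an optimal factor $O(\gamma^{-1/2})$, with no generative assumption (Thm. 4.1);
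- we show that small drift is equivalent to the existence of a variable carrying all and only the alignable information, and that this variable is robustly block-identifiable (Thm. 4.3);
- we show that self-distillation merges arbitrarily many nearly invariant labellings without accumulating their errors (Prop. A.5).

## 2 Preliminaries and background

**Pairs of views.** Let $\mathcal X$ be a standard Borel space. A *pair law* is a symmetric probability measure $\pi$ on $\mathcal X\times\mathcal X$. Any distribution of pairs becomes symmetric when the views are put in random order, which changes no alignment loss. Write $\pi(dx,dy)=\mu(dx)P(x,dy)$ and $L=I-P$. The operator $L$ is self-adjoint on $L^2(\mu)$, with spectrum in $[0,2]$.

**Alignment.** An *encoder* is a measurable map $g$ from $\mathcal X$ to the Euclidean unit ball of $\mathbb R^m$, for any finite $m$. Operators act coordinatewise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The alignment loss is

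$$\mathcal E(g)=\tfrac12\,\mathbb E_\pi|g(x)-g(\tilde x)|^2=\langle g,Lg\rangle .$$

Total variation distance is $d(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$. The letter $C$ denotes universal constants, which may change from line to line.

**Identifiability.** A *variable* is a measurable map from $\mathcal X$ to a standard Borel space. Following [1], a variable is *block-identified* if it is determined up to an invertible map.

## 3 Problem formulation

We first state the content-style model as a property of the pair law.

**Definition 3.1 (Content-style model).** A pair law belongs to $\mathcal M_\gamma$, with content $c$, if the variable $c$ satisfies:

(i) *content is invariant:* $c(x)=c(\tilde x)$ almost surely;

(ii) *style changes at rate $\gamma$:* $\mathcal E(f)\ge\gamma\,\|f-\mathbb E[f\mid c]\|^2$ for all $f\in L^2(\mu)$.

We set $d_\gamma(\pi)=\inf\{d(\pi,\pi'):\pi'\in\mathcal M_\gamma\}$.

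Condition (i) is the invariance assumption of [1]. Condition (ii) is a quantitative counterpart of their requirement that every style variable changes. If the conditional laws of $x$ given $c$ have no atoms, Rokhlin's theorem [25] supplies a style variable $s$ such that $x\leftrightarrow(c,s)$ is a measurable bijection off null sets. Unlike [1], we do not require smoothness, and the change in style may depend on content.

**Definition 3.2 (Drift).** The drift of $\pi$ at rate $\gamma$ is the supremum, over encoders $g$,

$$\Delta_\gamma(\pi)=\sup_g\Big\{\mathcal E(g)-\gamma^{-1}\|Lg\|^2\Big\}.$$

It lies in $[0,\gamma/4]$ and involves no latent variable. If $\tilde x,\tilde x'$ are drawn independently from $P(x,\cdot)$, then $\mathbb E|g(\tilde x)-g(\tilde x')|^2=4\mathcal E(g)-2\|Lg\|^2$. Thus $2\gamma\Delta_\gamma$ is the largest violation of (1).

**Interpretation: drift is change that cannot be anticipated.** Suppose we predict $g(\tilde x)$ from $x$. Using the best predictor in place of $g(x)$ lowers the squared error by $\|Lg\|^2$. A content feature does not change. A style feature reverts towards its conditional mean, so part of its change is predictable. A feature drifts if it changes with no predictable direction, like a coordinate of a slow random walk.

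## 4 Theory: existence and block-identifiability of content

Full proofs are in Appendix A.

### 4.1 The distance to the nearest content-style model

**Theorem 4.1 (Drift measures the failure of the model).** *There is a universal constant $C$ such that, for every pair law $\pi$ and every $\gamma\in(0,1/2]$,*

$$\frac{\Delta_\gamma(\pi)}{8}\;\le\;d_\gamma(\pi)\;\le\;C\,\frac{\Delta_\gamma(\pi)}{\sqrt\gamma}.$$

*The upper bound is achieved by a model with the same marginal as $\pi$.*

**Proof sketch.** By duality, drift can be confined to a small set. Off this set, we iterate a map that averages a soft labelling over augmentations and then sharpens it. We measure the uncertainty of a labelling in an operator norm, in which one iteration squares it, up to a small additive term. Two fixed points can therefore be merged at no cost. We merge a dense family of them and threshold the limit to obtain $c$. Rewiring a few pairs makes $c$ exactly invariant, with rate $\gamma/C$. A second duality argument and a second rewiring restore the rate $\gamma$.

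**Intuition.** If the errors of many nearly invariant features added up, some combination of them would change at an intermediate speed, and would drift. When nothing drifts, the features can be corrected so that they all fail on the same few pairs.

**Discussion.** For $\Delta_\gamma=0$, the statement is the classical integrated Bakry–Émery criterion [20]. The substance of the theorem is its stability, uniformly in the dimension of the data and the number of content values. One always has $d_\gamma\le\gamma$, because $(1-\gamma)\pi+\gamma\,\mu\otimes\mu$ is a model with constant content. The informative range is thus $d_\gamma\ll\gamma$.

The theorem shows that the inequalities (1) form a complete family of tests: if the model is far from true, a single encoder witnesses it. For finite $\mathcal X$, drift is a semidefinite program in the Gram matrix of $g$. The distance from a weighted graph to a disjoint union of graphs with spectral gap $\gamma$ can therefore be approximated in polynomial time within $O(\gamma^{-1/2})$, whatever its size.

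### 4.2 What alignment isolates

We next describe the variable that SSL targets when no exact model is assumed.

**Definition 4.2 (Approximate content).** A variable $c$ is a *$(\gamma,\varepsilon)$-content* for $\pi$ if:

- *(only)* every encoder $g$ satisfies $\|g-\mathbb E[g\mid c]\|^2\le2\mathcal E(g)/\gamma+\varepsilon$;
- *(all)* for every encoder of the form $h(c)$, some encoder $g$ satisfies $\|g-h(c)\|^2+\mathcal E(g)/\gamma\le\varepsilon$.

**Theorem 4.3 (Identifying content without a generative model).** *Let $\pi$ be a pair law and $\gamma\in(0,1/2]$.*

*(a) A $(\gamma,C\Delta_\gamma/\gamma)$-content exists. Conversely, if a $(\gamma,\varepsilon)$-content exists, then $\Delta_{\gamma/8}\le3\gamma\varepsilon$.*

*(b) If $c,c'$ are $(\gamma,\varepsilon)$-contents, there is a Borel bijection $\varphi$ between subsets of their ranges such that $c'=\varphi(c)$ with probability at least $1-24\varepsilon$.*

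*(c) The content of any $\pi'\in\mathcal M_\gamma$ is a $(\gamma,4d(\pi,\pi')/\gamma)$-content for $\pi$.*

**Proof sketch.** For existence, apply Thm. 4.1 to the augmentation composed a geometric number of times, with mean $1/\gamma$. For (b), every quantisation of $c$ can be aligned, and so is nearly a function of $c'$. The error does not depend on the quantisation, so the law of $c$ given $c'$ is usually close to a point mass.

**Intuition.** Well-aligned encoders use only $c$, and every function of $c$ is close to a well-aligned encoder. The augmentation thus determines one variable, and encoders differ only in how much of it they keep.

**Discussion.** Parts (b) and (c) are a robust counterpart of the generative identifiability theorem of [1]. Two models in $\mathcal M_\gamma$ that fit the pairs to within distance $d$ have the same content, up to a bijection, with probability at least $1-96d/\gamma$. Neither model needs to be correct.

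## 5 Examples

### 5.1 Gaussian latents with corrupted pairs

Take the simulation of [1, §5.1] with $s\mid c\sim\mathcal N(a+Bc,I)$, $\tilde s\sim\mathcal N(s,I)$, and any injective measurable mixing function. Given $c$, the maximal correlation of $s$ and $\tilde s$ is $1/\sqrt2$ [26]. The symmetrised law therefore belongs to $\mathcal M_\gamma$ with $\gamma=1-1/\sqrt2$, in every dimension.

Now replace a fraction $p$ of the pairs arbitrarily. All exact invariants may disappear. Nevertheless, drift is at most $8p$, and Thm. 4.3 identifies $c$ outside an event of probability $O(p)$.

### 5.2 Many nearly invariant features, but no content

Let $x$ be uniform on $\{\pm1\}^n$, and flip each bit independently with probability $p\le\gamma/8$, where $np\ge\gamma$. Every bit has alignment loss $2p$, which may be arbitrarily small. The parity of $j$ bits is an eigenfunction of $L$ with eigenvalue $1-(1-2p)^j$, and one such eigenvalue lies in $[\gamma/4,\gamma/2]$. Hence $\Delta_\gamma\ge\gamma/8$. Up to a constant, no model fits better than the one with constant content.

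### 5.3 Both bounds in Theorem 4.1 are optimal

For a single bit flipped with probability $p\le\gamma/4$, we have $d_\gamma\le p\le\Delta_\gamma$. This matches the lower bound.

For the upper bound, let $n=\lfloor\sqrt{2/\gamma}\rfloor$ and $0<a\le\gamma/40$. On $\{0,\dots,n\}$, give mass $a$ to each ordered pair of neighbours. Split the remaining mass equally between $(0,0)$ and $(n,n)$.

Functions vanishing at both ends have Rayleigh quotient at least $2/n^2\ge\gamma$, so the third eigenvalue of $L$ is at least $\gamma$. The function $2i/n-1$ shows that the second is at most $8a/n$. Thus $0<\Delta_\gamma\le8a/n$.

A model at distance less than $a$ charges every pair of neighbours, so its content is constant. In that model, the indicator of $0$ has alignment loss below $2a$ and variance at least $0.24$, contradicting (ii). Hence $d_\gamma\ge a\ge\Delta_\gamma/(9\sqrt\gamma)$.

## 6 Discussion

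**Theory versus practice.** Our results concern populations and unrestricted measurable encoders, and the constant in our proof is very large. We do not give finite-sample guarantees, prove that $c$ is smooth, or claim that a minimiser of a particular contrastive loss retains all of $c$. If augmentations of different images never overlap, content is the identity of the source image, and inductive biases become essential [24]. A version for encoders of bounded capacity remains open.

**Sharpening as a regulariser.** Von Kügelgen et al. asked whether regularisers other than entropy can be tied to content. Prop. A.5 gives a partial answer for averaging followed by sharpening, an idealisation of self-distillation [4]. Its fixed points jointly determine content, although a single run may recover only part of it.

**Conclusion.** The content-style partition can be derived from the pairs themselves. It exists when no encoder drifts, it is then essentially unique, and the distance to an exact model is linear in the drift.

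---

# APPENDIX

**Overview.** Appendix A.1 contains four lemmas. Appendix A.2 analyses self-distillation. Appendices A.3 and A.4 prove Thms. 4.1 and 4.3.

## A Proofs

Let $K$ be a Markov kernel that is reversible for a finite measure $\nu$. Define

$$|\nabla f|(x)=\Big(\int|f(x)-f(y)|^2K(x,dy)\Big)^{1/2},$$

and let $\|\nabla f\|$ be its $L^2(\nu)$ norm. Then

$$|f-Kf|\le|\nabla f|,\qquad\|\nabla f\|\le2\|f\|,\qquad\|\nabla f\|^2=2\langle f,(I-K)f\rangle.$$

Pointwise statements hold almost everywhere.

### A.1 Four lemmas

The first is a minimax argument of Grothendieck–Pietsch type [23].

**Lemma A.1 (Duality).** *Let $T$ be a finite linear combination of Markov operators reversible for $\mu$. Suppose $\langle g,Tg\rangle\le\alpha$ for every encoder $g$. Then there is a bounded $\rho\ge0$ with $\int\rho\,d\mu\le\alpha$ and $\langle f,Tf\rangle\le\int\rho f^2d\mu$ for all $f\in L^2(\mu)$.*

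*Proof.* If $\alpha=0$, take $\rho=0$ and use the density of bounded functions. Otherwise, choose $R>\alpha$ bounding the sum of the absolute coefficients of $T$. The set $\mathcal R=\{\rho:0\le\rho\le R,\ \int\rho\le\alpha\}$ is convex and weak-\* compact.

Given $F\in L^2(\mu;\mathbb R^m)$, choose $\tau\ge0$ with $\mu(|F|>\tau)\le\alpha/R\le\mu(|F|\ge\tau)$. Write $F=F_1+F_2$ with $|F_1|\le\tau$ and $|F_2|=(|F|-\tau)_+$. Then

$$\langle F,TF\rangle\le\alpha\tau^2+2R\tau\int|F_2|+R\|F_2\|^2=\alpha\tau^2+R\int(|F|^2-\tau^2)_+ .$$

The last expression equals $\int\rho|F|^2$ for some $\rho\in\mathcal R$. Indeed, take $\rho=R$ where $|F|>\tau$ and $\rho=0$ where $|F|<\tau$, and adjust it on $\{|F|=\tau\}$ so that $\int\rho=\alpha$.

Apply this to $F=(\sqrt{p_i}f_i)_{i\le m}$ for all probability vectors $p$. By the minimax theorem, one $\rho\in\mathcal R$ works for all of $f_1,\dots,f_m$. By compactness, one works for all $f$. ∎

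The second extracts a cohesive subset, in the sense of [21].

**Lemma A.2 (Cores).** *Every measurable set $A$ has a subset $B$ with $K1_B\ge1/4$ on $B$ and $\nu(A\setminus B)\le\|\nabla1_A\|^2$.*

*Proof.* Put $\partial(A)=\int_AK1_{A^c}\,d\nu=\frac12\|\nabla1_A\|^2$. Starting from $A_0=A$, remove $D_n=\{x\in A_n:K1_{A_n}<1/4\}$ to obtain $A_{n+1}$. By reversibility,

$$\partial(A_{n+1})=\partial(A_n)-\int_{D_n}K1_{A_n^c}+\int_{D_n}K1_{A_{n+1}}\le\partial(A_n)-\tfrac12\nu(D_n).$$

Sum over $n$ and take $B=\bigcap_nA_n$. ∎

**Lemma A.3 (Products).** *Suppose $\|\nabla K\phi\|\le\delta\|\phi\|$ for all $\phi\in L^2(\nu)$ vanishing off a set $B$. For such $\phi$, and any encoder $g$ vanishing off $B$, the function $f=K\phi$ satisfies*

$$\|fKg-K(fg)\|\le\delta\|\phi\|,\qquad\big\|f\,|\nabla Kg|\big\|\le4\delta\|\phi\|.$$

*Proof.* At $x$, the first difference equals $\int(f(x)-f(y))g(y)K(x,dy)$, whose norm is at most $|\nabla f|(x)$. This proves the first bound. The hypothesis extends to vector-valued functions by summing over coordinates, so

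$$\|\nabla(fKg)\|\le\|\nabla K(fg)\|+2\delta\|\phi\|\le3\delta\|\phi\|.$$

Finally, $|Kg|\le1$ gives $|f|\,|\nabla Kg|\le|\nabla(fKg)|+|\nabla f|$. ∎

**Lemma A.4 (Rewiring).** *Let $c$ be a variable, $\beta=\pi(c(x)\ne c(\tilde x))$ and $0<\kappa\le1/2$. Suppose $r\ge0$ is bounded and*

$$\mathcal E(f)+\int rf^2d\mu\ge\kappa\|f\|^2\quad\text{whenever }\mathbb E[f\mid c]=0.$$

*Then some $\pi'\in\mathcal M_\kappa$, with content $c$ and marginal $\mu$, has $d(\pi,\pi')\le6\beta+4\int r\,d\mu$.*

*Proof.* A bar denotes conditional expectation given $c$. Put

$$q(x)=r(x)+P(x,\{c\ne c(x)\}),\qquad\theta=\frac1{1+q},\qquad\pi_0=\theta(x)\theta(y)1_{c(x)=c(y)}\,\pi .$$

The marginal of $\pi_0$ is $m\mu$, where $m\le\theta\le1$ and $\int(1-m)\le\beta+2\int q=3\beta+2\int r$.

Suppose $\overline{\theta u}=0$. Apply the hypothesis to $f=\theta u$, and bound the pairs with $c(x)\ne c(y)$ using $2|f(x)f(y)|\le f(x)^2+f(y)^2$. This gives

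$$\int u(x)u(y)\,d\pi_0\le\int(1-\kappa+q)\theta^2u^2d\mu\le(1-\kappa)\|u\|^2, \tag{2}$$

where the last step uses $\kappa\le1/2$.

Where $\bar m\ge1/2$, define

$$k=2-1/\bar m,\qquad\vartheta=\theta/\bar\theta,\qquad a=1-km-(1-\bar m)\vartheta.$$

Here $0\le k\le1$ and $\vartheta\le1/\bar m$, so $a\ge0$. Also $\bar a=1-\bar m$. Where $\bar m<1/2$, put $k=0$, $\vartheta=1$ and $a=1/2$. Let $\sigma$ be the law of two copies of $x$ that share $c$ and are independent given $c$. Set

$$\pi'=k\,\pi_0+\big(a(x)\vartheta(y)+\vartheta(x)a(y)\big)\sigma .$$

This measure is symmetric and preserves $c$. Its marginal density is $km+a+\vartheta\bar a=1$. Both $\pi$ and $\pi'$ dominate $k\pi_0$, whose mass is at least $1-2\int(1-m)$. The distance bound follows.

Given $f\in L^2(\mu)$, let $u=f-\overline{\vartheta f}$. Then $\overline{\vartheta u}=0$, so the second term of $\pi'$ contributes nothing to $\int u(x)u(y)\,d\pi'$. By (2) applied to $\sqrt k\,u$, the first contributes at most $(1-\kappa)\|u\|^2$. Hence the alignment loss under $\pi'$ satisfies

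$$\mathcal E'(f)=\mathcal E'(u)\ge\kappa\|u\|^2\ge\kappa\|f-\bar f\|^2.\qquad∎$$

### A.2 Self-distillation

A *labelling* is a finite tuple of measurable functions $u_j\ge0$ with $\sum_ju_j\le1$. Define

$$\psi(s)=\min\{1,(4s-2)_+\},\qquad(\Psi u)_j=\psi(Ku_j).$$

The map $\Psi$ averages and then sharpens, as in threshold dynamics [22]. It is monotone in each component, and at each point at most one component of $\Psi u$ is non-zero. The strategy of alternating refinement with error reduction also appears in [13, 19].

**Proposition A.5.** *Let $K$ be reversible for a non-zero finite measure $\nu$ on a standard Borel space. Suppose $\|\nabla Kf\|\le\delta\|f\|$ for all $f\in L^2(\nu)$, where $\delta=10^{-6}$. Then there are fixed points $v^1,v^2,\dots$ of $\Psi$, with each component of $v^{n+1}$ bounded by a component of $v^n$, for which the following holds.*

*Let $w$ be the decreasing limit of $|v^n|$, and let $G=\{w>2/3\}$. On $\{w>0\}$, let $\ell_n$ be the index of the non-zero component of $v^n$, and $\ell=(\ell_n)_n$. Then:*

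*(a) $\|1-w\|\le\|\nabla w\|$;*

*(b) $\min_h\int_G(f-h(\ell))^2d\nu\le C\|\nabla f\|\,\|f\|$ for all $f\in L^2(\nu)$.*

*Proof.* For a bounded function $a$, define $\|a\|_*=\sup_{\|\phi\|\le1}\|a\,K\phi\|$. This seminorm is monotone in $|a|$, and its upper bounds pass to pointwise limits by Fatou's lemma. For every encoder $g$ and set $N$, Lemma A.3 gives

$$\big\||\nabla Kg|\big\|_*\le4\delta,\qquad\|K1_N\|_*\le\|1_N\|_*^2+\delta. \tag{3}$$

The second bound uses the operator identity $K1_NK=(1_NK)^*(1_NK)$.

The *uncertainty* of a labelling is $z_u=1-\max_jKu_j$. Call a fixed point *confident* if $\|z_u\|_*\le18\delta$. The one-component labelling $1$ is an example.

**Step 1: error reduction.** We claim that if $\|z_u\|_*\le144\delta$, then $\Psi^nu$ converges in $L^2$ to a confident fixed point $v$, with

$$\|v_j-u_j\|\le2\|(\Psi u)_j-u_j\|\quad\text{for every }j. \tag{4}$$

Let $U=Ku$ and $N=\{z_u>1/4\}$. Let $j(x)$ be the first index maximising $U_j(x)$, and put

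$$e(x)=\int\big(1-\psi(U_{j(x)}(y))\big)K(x,dy)\ \ge\ z_{\Psi u}(x).$$

Consider $y\notin N$. If $j(y)=j(x)$, the integrand vanishes. Otherwise $U_{j(y)}(y)\ge3/4$ and $U_{j(y)}(x)\le1/2$, so the integrand is at most $4|U(x)-U(y)|$. Thus $e\le K1_N+4|\nabla U|$. By (3),

$$\|e\|_*\le16\|z_u\|_*^2+17\delta\le18\delta .$$

Outside $N'=N\cup\{e>1/4\}$, both $\Psi u(x)$ and $\Psi^2u(x)$ equal the basis vector with index $j(x)$. Also $\|1_{N'}\|_*\le4(144+18)\delta\le1/8$. Since $\psi$ is $4$-Lipschitz,

$$\|(\Psi^2u-\Psi u)_j\|\le4\|1_{N'}K(\Psi u-u)_j\|\le\tfrac12\|(\Psi u-u)_j\|.$$

The same estimates apply to every iterate. They give convergence and (4). The limit is fixed by continuity, and is confident by passing to an almost everywhere convergent subsequence.

**Step 2: merging.** Let $v,v'$ be confident fixed points, and put $u_{ij}=v_iv'_j$. Since $u_{ij}\ge v_i+v'_j-1$, we have $z_u\le z_v+z_{v'}$. Step 1 gives a confident fixed point $v''$. By monotonicity of $\Psi$, it satisfies $v''_{ij}\le\min\{v_i,v'_j\}$.

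By separability, choose a sequence $s^1,s^2,\dots$ of confident fixed points that is $L^2$-dense among those with $m$ components, for every $m$. Put $v^1=s^1$, and obtain $v^{n+1}$ by merging $v^n$ with $s^{n+1}$.

The sets $\{|v^n|<1\}=\{z_{v^n}>1/4\}$ increase to $\{w<1\}$, so $\|1_{\{w<1\}}\|_*\le72\delta$. For $f=1-w$, this gives $\langle f,Kf\rangle\le72\delta\|f\|^2\le\frac12\|f\|^2$, which proves (a).

**Step 3: approximating sets.** Write $V(f)$ for the left side of (b). Fix a set $A$ and put $\alpha=\|\nabla1_A\|$. Let $B$ be its core from Lemma A.2, and set $b=K1_B$ and $p=\min\{4b,1\}$. Then

$$\|b-1_A\|\le2\alpha,\qquad\|p-1_A\|\le8\alpha,\qquad\|\psi(Kp)-1_A\|\le36\alpha.$$

Since $b\ge1/4$ on $B$,

$$b(x)(1-4b(x))_+=\int_B(1-4b(x))_+K(x,dy)\le4|\nabla b|(x).$$

The labelling $u=(p,1-p)$ therefore satisfies

$$z_u=\min\{Kp,1-Kp\}\le2p(1-p)+|\nabla p|\le36|\nabla b|.$$

By (3), Step 1 applies. By (4), its limit $v$ has $\|v_1-1_A\|\le8\alpha+2\cdot44\alpha=96\alpha$.

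Approximate $v$ by members $s^n$ of the dense sequence. On $G$, the non-zero component of $s^n$ exceeds $2/3$, and its index is determined by $\ell_n$. So on $G$, the indicator $\chi=1_{\{s^n_1>0\}}$ is a function of $\ell$, and $|1_A-\chi|\le\frac32|1_A-s^n_1|$. It follows that

$$V(1_A)\le144^2\|\nabla1_A\|^2. \tag{5}$$

**Step 4: from sets to functions.** We have $V(f)=\frac12\int(f(x)-f(y))^2d\sigma$, where $\sigma$ is the coupling of $\nu|_G$ with itself that shares $\ell$ and is independent given $\ell$. Put $F=f|f|$, so that $(f(x)-f(y))^2\le2|F(x)-F(y)|$. Integrating over level sets and using (5),

$$V(f)\le2\int_{\mathbb R}V(1_{\{F>s\}})\,ds\le C\iint|F(x)-F(y)|\,K(x,dy)\nu(dx).$$

Finally, $|F(x)-F(y)|\le|f(x)-f(y)|\,(|f(x)|+|f(y)|)$. Cauchy–Schwarz gives (b). ∎

### A.3 Proof of Theorem 4.1

**Lower bound.** Let $\pi'\in\mathcal M_\gamma$ have content $c'$, and put $d=d(\pi,\pi')$. Given an encoder $g$, let $H=h(c')$ be its conditional mean under $\pi'$, with $|h|\le1$ everywhere. Changing measure twice,

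$$\|g-H\|^2\le\frac{\mathcal E(g)+2d}{\gamma}+4d\le\frac{\mathcal E(g)+4d}{\gamma}. \tag{6}$$

Also $\langle Lg,H\rangle\le2d$, because $H$ changes on a set of pairs of $\pi$-probability at most $d$. Therefore

$$\mathcal E(g)\le\langle Lg,g-H\rangle+2d\le\frac{\|Lg\|^2}{2\gamma}+\frac{\mathcal E(g)}2+4d .$$

This gives $\Delta_\gamma\le8d$.

**Upper bound.** Write $\Delta=\Delta_\gamma(\pi)$ and $\eta=\Delta/\gamma$, and fix $M=10^{17}$. We may assume $3M^2\eta<1$. Otherwise $(1-\gamma)\pi+\gamma\,\mu\otimes\mu$ already meets the bound.

For $t>0$, the resolvent $K_t=(I+tL)^{-1}=\sum_{n\ge0}t^n(1+t)^{-n-1}P^n$ is a reversible Markov kernel. Define

$$T_t=K_t(L-L^2/\gamma)K_t=\frac1t\Big(K_t-K_t^2-\frac{(I-K_t)^2}{t\gamma}\Big). \tag{7}$$

Since $K_t$ maps encoders to encoders, $\langle g,T_tg\rangle\le\Delta$ for every encoder $g$.

In Steps 1–5, take $t=M/\gamma$ and $K=K_t$. Write $\mathcal D(f)=\sqrt{t\mathcal E(f)}$, which is a seminorm. The spectral theorem gives

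$$\|f-Kf\|^2\le\tfrac12\|\nabla f\|^2\le\mathcal D(f)^2,\qquad\mathcal D(Kf)\le\|f\|, \tag{8}$$

$$\mathcal D(Kf)^2=M^{-1}\|f-Kf\|^2+t\langle f,T_tf\rangle. \tag{9}$$

**Step 1: confining the drift.** Apply Lemma A.1 to $T_t$, and put $A=\{t\rho\le1/M\}$. Markov's inequality gives $\mu(A^c)\le M^2\eta$. Let $B$ be the core of $A$. Since $\|\nabla1_A\|^2\le2\mu(A^c)$, we have $\mu(B^c)\le3M^2\eta<1$. By (8) and (9), every $\phi$ vanishing off $B$ satisfies

$$\|\nabla K\phi\|\le\delta_1\|\phi\|,\qquad\delta_1=2/\sqrt M.$$

**Step 2: restricting the kernel.** Let $b=K1_B$, so that $1/4\le b\le1$ on $B$. On $B$, define $\nu=b\mu$ and $K_B\phi=K(1_B\phi)/b$. The measure $\nu(dx)K_B(x,dy)$ is the restriction of $\mu(dx)K(x,dy)$ to $B\times B$. Thus $K_B$ is reversible, and its gradient satisfies $\|\nabla_Bf\|_\nu\le\|\nabla f\|$.

For $f=K(1_B\phi)$ and $x,y\in B$,

$$\Big|\frac{f(x)}{b(x)}-\frac{f(y)}{b(y)}\Big|\le4|f(x)-f(y)|+16|f(x)|\,|b(x)-b(y)|.$$

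Lemma A.3 with $g=1_B$ now yields

$$\|\nabla_BK_B\phi\|_\nu\le68\delta_1\|1_B\phi\|\le136\delta_1\|\phi\|_\nu\le10^{-6}\|\phi\|_\nu .$$

Apply Prop. A.5 to $K_B$, obtaining $v^n$, $w$, $\ell$ and $G\subseteq B$.

**Step 3: every fixed point is well aligned.** Extend each $v=v^n$ to $\mathcal X$ by

$$v_j=\psi\big(K(1_Bv_j)/\max\{b,1/4\}\big).$$

This agrees with $v$ on $B$. It preserves the disjointness of the components and the inequalities between $v^{n+1}$ and $v^n$. Extend $w$ and $\ell$ by their defining formulas, leaving $G$ unchanged.

The quotient estimate of Step 2, followed by (8), gives

$$\mathcal D(v)\le16\,\mathcal D(K(1_Bv))+64\,\mathcal D(b)\le16\,\mathcal D(Kv)+80\sqrt{\mu(B^c)}.$$

Here we used $K(1_Bv)=Kv-K(1_{B^c}v)$ and $b=1-K1_{B^c}$. Since $v$ is an encoder, (8) and (9) give $\mathcal D(Kv)\le M^{-1/2}\mathcal D(v)+\sqrt{t\Delta}$. Absorbing the term in $\mathcal D(v)$, we obtain

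$$\mathcal E(v^n)\le C\Delta\quad\text{for every }n. \tag{10}$$

**Step 4: defining content.** By (10) and dominated convergence, $\mathcal E(w)\le C\Delta$. Prop. A.5(a), together with (8) and the bound on $\mu(B^c)$, gives

$$\|1-w\|^2\le C\eta,\qquad\text{and hence}\qquad\mu(G^c)\le C\eta.$$

Suppose $w(x),w(y)>1/3$ and $\ell(x)\ne\ell(y)$. Since $\ell_{n+1}$ determines $\ell_n$, we have $|v^n(x)-v^n(y)|\ge1/3$ for all large $n$. By (10) and Fatou's lemma, such pairs have $\pi$-probability at most $C\Delta$.

We round as in the improved Cheeger inequality [18]. A uniform threshold $s\in[1/3,2/3]$ separates $w(x)$ from $w(y)$ with probability at most

$$9\,|w(x)-w(y)|\,(2-w(x)-w(y)).$$

By Cauchy–Schwarz, the $\pi$-integral of this expression is at most $C\sqrt{\Delta\eta}$. Fix a threshold that does no worse. Let $c=\ell$ on $\{w>s\}$, and let $c$ equal a new symbol elsewhere. Then

$$\beta:=\pi(c(x)\ne c(\tilde x))\le C\Delta/\sqrt\gamma .$$

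**Step 5: an exact model with a smaller rate.** Call a value of $c$ *bad* if $\mu(G^c\mid c)>1/20$. Let $Z$ be the union of $G^c$ and the points with bad values. Then $\mu(Z)\le21\mu(G^c)\le C\eta$.

Let $\mathbb E[f\mid c]=0$. Since $c=\ell$ on $G$, Prop. A.5(b) gives a function $h$ of $c$ with

$$J:=\int_{Z^c}(f-h)^2d\mu\le C\,\mathcal D(f)\|f\|.$$

Set $h=0$ on bad values, which does not change $J$. Then $\int_Zh^2\le\frac1{19}\int_{Z^c}h^2\le\frac2{19}(\|f\|^2+J)$. As $f$ is orthogonal to $h$,

$$\|f\|^2\le\|f-h\|^2\le J+2\int_Zf^2+\tfrac4{19}(\|f\|^2+J).$$

Thus $\|f\|^2\le2J+3\int_Zf^2$, and Young's inequality gives $\|f\|^2\le C\,\mathcal D(f)^2+6\int_Zf^2$.

Lemma A.4 therefore applies with $\kappa=\gamma/C_1$ and $r=6\kappa1_Z$, for a universal $C_1\ge1$. It yields $\pi_1\in\mathcal M_\kappa$ with content $c$, marginal $\mu$, and

$$d_1:=d(\pi,\pi_1)\le C\Delta/\sqrt\gamma.$$

**Step 6: restoring the rate.** Put $\tau=1/\kappa$, and let primes denote operators built from $\pi_1$. The resolvent identity reads $K_\tau-K'_\tau=\tau K_\tau(P-P')K'_\tau$. For encoders $g,\tilde g$, it gives

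$$|\langle g,(K_\tau-K'_\tau)\tilde g\rangle|\le2\tau d_1.$$

The difference of the squared resolvents satisfies the same bound with $4\tau d_1$. Since $\tau\gamma\ge1$, expanding (7) gives $\langle g,T'_\tau g\rangle\le\Delta+14d_1$. Lemma A.1 provides a bounded $\rho'\ge0$ with

$$\int\rho'\,d\mu\le\Delta+14d_1,\qquad\langle f,T'_\tau f\rangle\le\int\rho'f^2d\mu.$$

The operator $L'$ annihilates functions of $c$. It therefore preserves their orthogonal complement, where its spectrum lies in $[\kappa,2]$. On this interval $\lambda/(1+\tau\lambda)^2$ is decreasing. Considering $\lambda\le\gamma$ and $\lambda\ge\gamma$ separately,

$$\frac{\lambda(\gamma-\lambda)}{\gamma(1+\tau\lambda)^2}\ge\frac{\gamma-\lambda}{(1+C_1)^2}.$$

The left side is the spectral multiplier of $T'_\tau$. Hence, whenever $\mathbb E[f\mid c]=0$,

$$\langle f,L'f\rangle+(1+C_1)^2\int\rho'f^2d\mu\ge\gamma\|f\|^2.$$

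Apply Lemma A.4 to $\pi_1$, now with rate $\gamma$ and $\beta=0$. We obtain $\pi_2\in\mathcal M_\gamma$ with marginal $\mu$ and

$$d(\pi,\pi_2)\le d_1+4(1+C_1)^2(\Delta+14d_1)\le C\Delta/\sqrt\gamma.\qquad∎$$

### A.4 Proof of Theorem 4.3

**Part (a).** Let $K=K_{1/\gamma}$ and $\pi_K=\mu(dx)K(x,dy)$. By (7),

$$(I-K)-2(I-K)^2=\gamma^{-1}T_{1/\gamma},$$

so $\Delta_{1/2}(\pi_K)\le\Delta_\gamma/\gamma$. Thm. 4.1 gives a model in $\mathcal M_{1/2}$ with marginal $\mu$ and content $c$, at distance $d\le C\Delta_\gamma/\gamma$ from $\pi_K$. For every encoder $g$,

$$\|g-\mathbb E[g\mid c]\|^2\le2\langle g,(I-K)g\rangle+4d\le2\mathcal E(g)/\gamma+4d.$$

For an encoder $H=h(c)$, the encoder $g=KH$ satisfies

$$\|g-H\|^2+\mathcal E(g)/\gamma=\langle H,(I-K)H\rangle\le2d.$$

Thus $c$ is a $(\gamma,4d)$-content.

Conversely, let $c$ be a $(\gamma,\varepsilon)$-content and $g$ an encoder. Apply *(all)* to $\mathbb E[g\mid c]$ to obtain $g'$. Then $\mathcal E(g')\le\gamma\varepsilon$, and *(only)* gives $\|g-g'\|^2\le4\mathcal E(g)/\gamma+4\varepsilon$. By Young's inequality,

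$$\mathcal E(g)=\langle Lg,g-g'\rangle+\langle Lg,g'\rangle\le\frac4\gamma\|Lg\|^2+\frac\gamma{16}\|g-g'\|^2+\frac14\mathcal E(g)+\mathcal E(g').$$

Rearranging gives $\mathcal E(g)-8\gamma^{-1}\|Lg\|^2\le\frac52\gamma\varepsilon$.

**Part (b).** Embed the ranges of $c$ and $c'$ in $[0,1]$. Let $H$ be the one-hot encoding of the dyadic interval $I$ of level $n$ that contains $c$. Property *(all)* for $c$, followed by *(only)* for $c'$, gives

$$1-\mathbb E\sum_I\Pr(c\in I\mid c')^2=\|H-\mathbb E[H\mid c']\|^2\le6\varepsilon.$$

As $n\to\infty$, the sum decreases to $S=\sum_a\Pr(c=a\mid c')^2$, which is at most the largest conditional atom.

Let $\varphi'(c')$ be the smallest conditional median of $c$. An atom of mass greater than $1/2$, if there is one, is this median. If there is none, then $S\le1/2$. In both cases $\Pr(c\ne\varphi'(c')\mid c')\le2(1-S)$, so $\Pr(c\ne\varphi'(c'))\le12\varepsilon$.

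By symmetry, there is a Borel map $\varphi$ with $\Pr(c'\ne\varphi(c))\le12\varepsilon$. It is injective on the Borel set $\{a:\varphi'(\varphi(a))=a\}$. With probability at least $1-24\varepsilon$, the value of $c$ lies in this set and $c'=\varphi(c)$.

**Part (c).** Let $c'$ be the content of $\pi'$. Property *(only)* follows from (6), since conditional expectation under $\mu$ minimises the squared error. Property *(all)* holds with $g=h(c')$, because $\mathcal E(h(c'))\le2d(\pi,\pi')$. ∎
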